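# Steering Frozen Low-Rank Adapters in Wide Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) fine-tunes a weight matrix by adding a product $BA$, and in practice $A$ can often be left random. Existing explanations treat a frozen $A$ as a fixed sketch, whose error falls only as the rank grows. We show that in a nonlinear network the $B$ of the preceding layer can *steer* a frozen $A$ by switching off a few neurons.

Take any Lipschitz feedforward network of fixed depth $L$ and width $D$, with a ReLU-like activation and normalized inputs. Take any rank-$k$ update that has bounded, delocalized factors and leaves the first two layers unchanged. We prove that rank-$(k+1)$ adapters with frozen Gaussian $A$ can reproduce the updated network to error $O((D\log D)^{-1/6})$, with any fixed probability below one. For this class the rate is optimal at every fixed rank, including the logarithm.

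The conclusion fails for linear and linearized networks, and it fails when $B$ is frozen instead. In any ReLU network with $m$ outputs, a frozen $B$ of rank $o(m/(L^2\log D))$ recovers a vanishing fraction of a random rank-one update. Finally, for smooth activations and losses and a fixed training set, gradient flow on the last two $B$ matrices approaches the flow of ordinary LoRA, with a different kernel, as $D$ grows.

## 1 Introduction

Large pre-trained models are usually specialized by training a small number of additional parameters. The most common choice is LoRA (Hu et al., 2022), which replaces a weight matrix $W_0$ by $W_0+BA$, with a small inner dimension called the rank.

The two factors behave differently. Zhu et al. (2024) found that training $B$ alone is better than training $A$ alone, and that a random $A$ comes close to a trained one. Recent experiments find a large gap between the two frozen variants already at ranks one and two (Slimane Ali and Ngwe Pouth, 2026). Zhu et al. analyze least-squares regression with one matrix, and argue informally that the conclusion carries over to multilayer models. In their account, $A$ supplies random features and $B$ makes the best use of them.

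That account leaves two questions open. First, a few random features discard most of a high-dimensional input, so it is unclear how a frozen $A$ of small rank could match a trained one. Second, transposing a linear network exchanges the two factors. An asymmetry found in a linear model therefore reflects the data and the task, and need not be inherent to the adapters.

We address both questions by analyzing the adapters of a nonlinear network jointly. The features $Az$ of a frozen $A$ are not frozen, because earlier adapters control $z$. A small change in $z$ that is correlated with the entries of $A$ has a large effect on $Az$. The nonlinearity lets this change depend on the input in the way that a trained $A$ would. Our contributions are as follows:

- **Emulation.** In Lipschitz networks of fixed depth with ReLU-like activations and normalized inputs, frozen-$A$ adapters of rank $k+1$ emulate every bounded, delocalized rank-$k$ update of the third and later layers. The error is $O((D\log D)^{-1/6})$ in probability (Theorem 4.2). The pre-trained weights need not be random, and the rank does not depend on the accuracy.
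- **Optimality.** A matching lower bound holds at every fixed rank, on a ReLU network with a skip connection (Theorem 4.4).
- **Asymmetry.** A frozen $B$ of small rank fails on rank-one updates in every ReLU network with many outputs (Theorem 4.5). A frozen $A$ can also fail at every width if the network is linear or linearized (Proposition 4.6).
- **Training.** For smooth activations and losses and a fixed training set, gradient flow on the last two $B$ matrices learns the features of the last frozen $A$. It follows the equations of ordinary LoRA with another kernel, up to $O(D^{-1/2})$ on bounded time intervals (Theorem 4.8).

## 2 Related Work

Freezing $A$ was proposed to save memory by Zhang et al. (2023) and studied systematically by Zhu et al. (2024). Later work regards the fixed row space of the update as the main limitation of the method (Zhang et al., 2026; Liu et al., 2026). This is correct for weight matrices. Our results show that it need not limit the function that the network computes. The positive guarantees that we know of use random projections (Arora et al., 2018; Malladi et al., 2023), so their error decreases with the rank and not with the width. Zeng and Lee (2024) study the expressive power of LoRA when both factors and the biases are trainable.

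Switching off units to obtain a useful function from random weights is an established idea. It underlies strong lottery tickets (Ramanujan et al., 2020; Malach et al., 2020) and bias-only learning (Williams et al., 2024), and it is related to normalization-only tuning (Giannou et al., 2023). We borrow from this line the use of a large negative shift as a mask. Those works build a target inside a larger random network. Here the network is given, its computation must survive, only a vanishing fraction of its neurons may be touched, and no bias is trainable.

Hayou et al. (2024) and Chen et al. (2026) study how LoRA training scales with width. Our analysis of training uses the standard lazy-training argument (Chizat et al., 2019) for one layer. The limit is nevertheless nonlinear, as happens in wide networks with a finite bottleneck (Littwin et al., 2021).

## 3 Preliminaries & Background

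**Notation.** For $v\in\mathbb R^n$, $\|v\|$ is the Euclidean norm and $|v|=\|v\|/\sqrt n$ is the root-mean-square norm. The entrywise product is $\odot$. For $D\ge2$ we write
$$\varepsilon_D=(D\log D)^{-1/6}.$$

Our networks have input $z_0=x\in\mathbb R^d$, $L\ge2$ hidden layers of width $D$, and output in $\mathbb R^m$:
$$u_l=F_l(z_0,\dots,z_{l-1})+B_lA_lz_{l-1},\qquad z_l=\sigma(u_l),\qquad f(x)=u_{L+1}. \tag{1}$$
The maps $F_l$ are the pre-trained computation. The usual example is $F_l=W_lz_{l-1}+b_l$, and skip connections are allowed. Setting all $B_l=0$ gives the pre-trained function $f_0$. A *target* $f^*$ is the network (1) with given factors $B_l^*,A_l^*$ of inner dimension $k$.

*Frozen-$A$ adaptation of rank $r$* draws each $A_l$ with $r$ rows of independent standard Gaussian entries, independently of the other layers and of $x$. It then chooses the $B_l$. Only the row space of $A_l$ matters, so rescaling or orthonormalizing its rows changes nothing.

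**Definition 3.1 (Regular problems).** Let $\Lambda\ge1$. A network, input distribution and target are *$\Lambda$-regular* if the following hold.

1. *Network.* $|F_l(0)|\le\Lambda$ and $|F_l(z)-F_l(z')|\le\Lambda\sum_{i<l}|z_i-z_i'|$.
2. *Activation.* $\sigma$ is $\Lambda$-Lipschitz, $|\sigma(u)-\max(u,0)|\le\Lambda$, and $\sigma(u)\to0$ as $u\to-\infty$.
3. *Inputs.* $|x|\ge1/\Lambda$ almost surely, and $\mathbb E|x|^2\le\Lambda^2$.
4. *Target.* $B_1^*=B_2^*=0$. For $l\ge3$, the squared Euclidean norms of the rows of $B_l^*$ average at most $\Lambda^2$, and every column of $A_l^*$ has Euclidean norm at most $\Lambda/D$.

Condition 2 covers ReLU, GELU, SiLU and softplus. Condition 4 is what we mean by bounded and delocalized. Entries of order $1$ in $B^*$ and $1/D$ in $A^*$ are the feature-learning scale (Yang and Hu, 2021), at which an update can change every activation by order one.

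**Motivating example.** Suppose the target reads the mean activation $\bar z=\frac1D\sum_jz_j$, and we have one frozen Gaussian row $g$. The feature $\langle g,z\rangle/D$ is noise of order $D^{-1/2}$.

Now switch off the fraction $p$ of neurons with the most negative $g_j$. The same feature becomes roughly $p\bar z$, plus the same noise. After rescaling, we read $\bar z$ with error about $1/(p\sqrt D)$, and we have perturbed the layer by $\sqrt p$. Both errors vanish at $p=D^{-1/3}$. The preceding adapter can do the switching, provided it has a feature whose sign does not depend on the input.

## 4 Theoretical Analysis

Proofs are deferred to the appendices.

### 4.1 A frozen $A$ can emulate a trained one

One mask can steer all rows of a frozen matrix at once.

**Lemma 4.1 (Steering by masking).** *Let $0<p\le1/4$, let $\tau$ be the upper $p$-quantile of the standard normal law, and let $\gamma\ge\tau p$ be its density at $\tau$. Let $A^*\in\mathbb R^{k\times D}$ have columns of norm at most $\Lambda/D$, and let $G\in\mathbb R^{k\times D}$ be standard Gaussian with columns $G_j$.*

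*There is a mask $s\in\{0,1\}^D$, built from $G$, $A^*$ and independent coins, such that the pairs $(G_j,s_j)$ are independent and $\mathbb P(s_j=0)=p$. For every fixed $w\in\mathbb R^D$,*
$$y=\frac{\Lambda}{\gamma D}\,G(s\odot w)\quad\text{satisfies}\quad \mathbb Ey=A^*w,\qquad \operatorname{Cov}(y)\preceq\frac{\Lambda^2|w|^2}{\gamma^2D}\,I_k .$$

A plain Gaussian sketch needs about $\gamma^2D$ rows to give a variance this small. Our main result applies the lemma throughout a network.

**Theorem 4.2 (Freezing $A$ costs one rank and a vanishing error).** *Consider a $\Lambda$-regular problem with a target of rank $k$, and frozen-$A$ adaptation of rank $r\ge k+1$. For every $\delta\in(0,1)$ one can choose $B_1,\dots,B_{L+1}$, as functions of the frozen matrices, so that*
$$\mathbb P_{A,x}\Big(|f(x)-f^*(x)|>C\,\delta^{-2}\,(D\log D)^{-1/6}\Big)\le\delta .$$
*The constant $C$ depends only on $\Lambda$ and $L$.*

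**Intuition on the construction.** Each $B_l$ has three jobs. It writes the target update, using $k$ features steered by the previous layer. It masks its own layer, to steer $A_{l+1}$. It also passes on a positive feature, which the next mask needs.

The extra rank carries this positive feature. The first adapter creates it from a feature of unknown sign, using the fact that $\sigma(u)+\sigma(-u)\approx|u|$. Masking can then begin in layer 2, and emulation in layer 3.

Some delay of this kind is unavoidable. In a bias-free ReLU network with only two matrices,
$$f(x)-f(-x)=(W_2+B_2A_2)(W_1+B_1A_1)x .$$
On symmetric inputs, the odd part of $f$ is thus exactly a linear network, and no steering occurs in it.

The delay disappears when the inputs share a direction. This gives a statement about a single feedforward block, such as those in a transformer.

**Corollary 4.3 (One feedforward block).** *Suppose $x\ne0$ and $\langle x,e\rangle\ge\|x\|/\Lambda$ almost surely, for a fixed unit vector $e$. Let $\mathbb E|Wx|^2\le\Lambda^2$, let $|Vz|\le\Lambda|z|$ for all $z\in\mathbb R^D$, and let $\sigma$ and the rank-$k$ pair $B^*,A^*$ satisfy the bounds in Definition 3.1. For frozen Gaussian $A_1,A_2$ of rank $r\ge k$ and $\delta\in(0,1)$, one can choose $B_1,B_2$ so that*
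$$\big|(V+B_2A_2)\,\sigma((W+B_1A_1)x)-(V+B^*A^*)\,\sigma(Wx)\big|\le C(\Lambda)\,\delta^{-1/2}\varepsilon_D$$
*with probability at least $1-\delta-(1+\Lambda^{-2})^{-r/2}$.*

### 4.2 Optimality of the rate

No choice of the $B_l$ improves on masking in the worst case, however large their entries.

**Theorem 4.4 (Matching lower bound).** *For every $r\ge1$ there are $c>0$ and $D_0$ with the following property. For each $D\ge D_0$ there is a $5$-regular ReLU problem, with $L=2$ and a rank-one target, on which every frozen-$A$ adaptation of rank $r$ satisfies*
$$\mathbb P_{A,x}\Big(|f(x)-f^*(x)|\ge c\,(D\log D)^{-1/6}\Big)\ge c .$$

Thus, for fixed $r\ge k+1$ and a fixed, sufficiently small failure probability, the worst-case price of freezing $A$ over regular problems is $\Theta((D\log D)^{-1/6})$.

### 4.3 $A$, $B$ asymmetry in nonlinear networks

A trained $B$ controls $D$ numbers per layer on each input, enough to choose a mask. With $B$ frozen, a trained $A$ controls only $r$ numbers. Depth and nonlinearity do not make up the difference.

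**Theorem 4.5 (A frozen $B$ cannot be steered).** *Let $\sigma$ be ReLU, let the $F_l$ be affine, and fix any matrices $B_l$ with $r$ columns. Let $\mu(x)$ be the mean activation of the last hidden layer of the pre-trained network. For $b$ uniform on $\{\pm1\}^m$, consider the rank-one target with $B^*_{L+1}=b$, $A^*_{L+1}=\mathbf 1^\top/D$ and no other update, so that $f_b^*=f_0+\mu b$. Then, for every input $x$,*
$$\mathbb E_b\inf_{A_1,\dots,A_{L+1}}|f(x)-f_b^*(x)|^2\ \ge\ \mu(x)^2\Big(1-\frac{14\,rL^2\log(D+1)}{m}\Big).$$

Not adapting at all gives squared error $\mu(x)^2$. Consider a regular ReLU network with affine $F_l$ and $m=D$. A frozen $A$ of rank two emulates these targets with vanishing error. A frozen $B$ needs rank of order $D/(L^2\log D)$ to recover any fixed fraction of them, even if the $A_l$ are chosen anew for each input. This separation does not use anisotropy of the data.

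The nonlinearity is essential to Theorem 4.2.

**Proposition 4.6 (Linear and linearized networks).** *Let $n=2r(L+1)$ divide $D$. There are a $1$-regular ReLU network, an input distribution and a random $1$-regular rank-one target with $\mathbb E_x|f^*-f_0|^2=1/n$, such that the following holds. Replace the adapted network by its linearization in the $B_l$ at zero, or replace $\sigma$ by the identity. Then, for all frozen $A_l$ with $r$ rows,*
$$\mathbb E_{f^*}\min_B\mathbb E_x|f(x)-f^*(x)|^2\ge\frac1{2n}.$$

In these models half of the update is lost at every width.

### 4.4 Gradient flow trains the features of a frozen $A$

We next show that ordinary training also exploits the coupling between layers. We adapt the last two matrices on $n$ training inputs, with $F_{L+1}$ affine in $z_L$ with linear part $V$.

For input $i$, let $u_i$, $z_i^0=\sigma(u_i)$ and $y_i^0$ be the pre-trained pre-activation of layer $L$, its activation, and the output. Let $h_i=A_Lz_{L-1}/\sqrt D\in\mathbb R^r$, which we treat as given, and let $G=A_{L+1}$. With trainable $P\in\mathbb R^{D\times r}$ and $B\in\mathbb R^{m\times r}$, the model is
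$$z_i=\sigma(u_i+Ph_i),\qquad g_i=Gz_i/\sqrt D,\qquad y_i=y_i^0+V(z_i-z_i^0)+Bg_i .$$
We minimize $\mathcal L=\sum_i\ell_i(y_i)$ by the flow
$$\dot P=-\nabla_P\mathcal L,\qquad \dot B=-m\nabla_B\mathcal L,\qquad P(0)=0,\quad B(0)=0. \tag{2}$$
Write $\partial_i=m\nabla\ell_i$. For the loss $\frac12|y-y_i^*|^2$, this is the residual $y-y_i^*$.

**Definition 4.7 (LoRA flow with a kernel).** For a positive semidefinite $K\in\mathbb R^{n\times n}$, the *LoRA flow with kernel $K$* is
$$\dot{\bar B}=-\sum_i\partial_i(\bar y_i)\,\bar g_i^\top,\qquad \dot{\bar g}_i=-\frac1m\sum_{i'}K_{ii'}\,\bar B^\top\partial_{i'}(\bar y_{i'}),\qquad \bar y_i=y_i^0+\bar B\bar g_i,$$
started from $\bar B=0$ and $\bar g_i=Gz_i^0/\sqrt D$.

Ordinary LoRA on the last matrix holds $P=0$ and trains $G$ at unit rate. It is exactly this flow with $K_{ii'}=\langle z_i^0,z_{i'}^0\rangle/D$.

**Theorem 4.8 (Freezing $A$ only changes the kernel).** *Assume that:*

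- *$\sigma$ is $C^2$, and $|\sigma(0)|,|\sigma'|,|\sigma''|\le\Lambda$;*
- *$|u_i|,\|h_i\|\le\Lambda$, and $|Vz|\le\Lambda|z|$ for all $z$;*
- *$\ell_i\ge0$, $\ \ell_i(y_i^0),|\partial_i(y_i^0)|\le\Lambda$, and $\partial_i$ is $\Lambda$-Lipschitz in $|\cdot|$.*

*Let $(\bar B,\bar g,\bar y)$ be the LoRA flow with kernel*
$$K_{ii'}=\langle h_i,h_{i'}\rangle\,\langle\sigma'(u_i),\sigma'(u_{i'})\rangle/D .$$
*For all $T,\delta>0$, with probability at least $1-\delta$ over $G$, the flow (2) satisfies*
$$\max_i\ \sup_{t\le T}\Big(|y_i-\bar y_i|+\|g_i-\bar g_i\|+|z_i-z_i^0|\Big)\le\frac{C(\Lambda,n,r,T,\delta)}{\sqrt D}.$$

The hidden layer barely moves, while the features $g_i$ evolve as if $G$ were being trained. For a linear activation, $K$ has rank at most $r$. For a nonlinear one it is positive definite whenever the $h_i$ are nonzero and the vectors $\sigma'(u_i)$ are linearly independent.

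**Corollary 4.9 (Fitting a rank-one update).** *In Theorem 4.8, let $\ell_i(y)=\frac12|y-y_i^0-v_ib|^2$ with $|b|=1$ and $|v_i|\le1$. Suppose that $K\succeq I/\Lambda$ and $|\sum_iv_iz_i^0|\ge1/\Lambda$. For all $\epsilon,\delta>0$ there are $T$ and $D_0$, depending only on $\Lambda,n,r,\epsilon,\delta$, such that for $D\ge D_0$ the flow (2) has $\mathcal L(T)\le\epsilon$ with probability at least $1-\delta$.*

This holds even for $r=1$. With $P$ held at zero, only an $r$-dimensional space of vectors $v\in\mathbb R^n$ could be fitted.

### 4.5 Discussion of theoretical analysis

The results separate two meanings of "frozen". A frozen $A$ fixes a subspace of weight updates. In a wide nonlinear network it need not fix the features that the adapter uses, because one layer's $B$ can act as the next layer's $A$.

Several limits should be kept in mind:

- The rate is slow, and our constant grows exponentially with depth. We make no numerical prediction at current widths and report no experiments.
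- The lower bound uses a skip connection, so a faster rate for plain multilayer perceptrons is not excluded.
- Theorem 4.5 needs many outputs.
- Theorem 4.2 is an existence result. Theorem 4.8 treats two adapters and a fixed sample, and does not assert that training finds the masks or the same solution as ordinary LoRA.
- Corollary 4.3 covers the output matrix of a feedforward block. Attention matrices are not covered.

## 5 Conclusion

For regular networks and updates beyond the second layer, a random $A$ can match a trained one at the cost of one extra rank and an error of order $(D\log D)^{-1/6}$. This order is optimal for the class. In ReLU networks with many outputs, a frozen $B$ admits no such guarantee. The mechanism is absent from linear and linearized models, and it suggests that adapters in consecutive layers should be analyzed together.

## Appendix A: Emulation Proofs

### A.1 Proof of Lemma 4.1

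The inequality $\gamma\ge\tau p$ is the standard Gaussian tail bound.

Let $c_j$ be the $j$th column of $(D/\Lambda)A^*$, so $\|c_j\|\le1$. Draw independent unit vectors $n_j=\pm c_j/\|c_j\|$ with probabilities $(1\pm\|c_j\|)/2$. If $c_j=0$, take a fixed unit vector with a fair sign. Then $\mathbb En_j=c_j$. Set
$$s_j=\mathbf 1\{\langle n_j,G_j\rangle\ge-\tau\}.$$
Given $n_j$, we have $\mathbb P(s_j=0)=p$ and $\mathbb E[s_jG_j]=\gamma n_j$. Hence $\mathbb E[s_jG_j]=\gamma c_j$, which gives the mean of $y$.

The covariance bound follows from independence over $j$ and from $\operatorname{Cov}(s_jG_j)\preceq\mathbb E[G_jG_j^\top]=I_k$. ∎

### A.2 Proof of Theorem 4.2

Constants $c,C$ depend only on $\Lambda$ and $L$. Write $[X]=(\mathbb E|X|^2)^{1/2}$, and let $u_l^*,z_l^*$ be the layers of the target. Regularity gives
$$|\sigma(u)|\le|u|+\Lambda,\qquad |B_l^*y|\le\Lambda\|y\|,\qquad \|A_l^*z\|\le\Lambda|z| .$$
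Thus $[u_l^*],[z_l^*],[f_0]\le C$.

**Parameters.** Take $p=\varepsilon_D^2$. For $D$ above an absolute constant $D_0$, we have $p\le1/4$ and $\tau\ge c\sqrt{\log D}$. Therefore $\gamma\sqrt D\ge cp\sqrt{D\log D}=c/\varepsilon_D$, and
$$\xi:=\max\{\sqrt p,\ 1/(\gamma\sqrt D)\}\le C\varepsilon_D .$$

Put $\eta=C_1\delta^{-3/2}$, where $C_1\ge1$ is fixed in Step 3. If $D<D_0$ or $\eta\xi>1$, then $\delta^{-2}\varepsilon_D\ge c\,\delta^{-1/2}$, and $B=0$ works by Markov's inequality. So assume $\eta\xi\le1$. The constants in Step 2 do not depend on $C_1$.

**Step 1: an idealized network.** Let $G_l$ be the first $k$ rows of $A_l$, and let $g_l$ be row $k+1$. We ignore any other rows.

- Let $s_1=\mathbf 1$. For $2\le l\le L$, let $s_l$ be the mask of Lemma 4.1 for $G_{l+1}$ and $A_{l+1}^*$.
- For $l<L$, let $q_{l,j}=\epsilon_{l,j}\mathbf 1\{g_{l+1,j}>\tau\}$, with independent fair signs $\epsilon_{l,j}$. Let $q_L=0$.

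Define
$$h_1=\frac{\langle g_1,x\rangle}{\sqrt d},\qquad h_l=\frac{2\langle g_l,z_{l-1}\rangle}{\eta\gamma D}\quad(2\le l\le L),\qquad y_l=\frac{\Lambda\,G_lz_{l-1}}{\gamma D}\quad(l\ge3),$$
with $y_1=y_2=0$, and
$$v_l=F_l(z_0,\dots,z_{l-1})+B_l^*y_l,\qquad w_l=\sigma(v_l+\eta h_lq_l),\qquad z_l=s_l\odot w_l .$$
The idealized output is $v_{L+1}$.

Let $\mathcal F_l$ be generated by $x$, by $A_1,\dots,A_l$, and by the coins used for $s_i,q_i$ with $i<l$. Then $v_l$ and $h_l$ are $\mathcal F_l$-measurable. Moreover $\mathcal F_l$, $(G_{l+1},s_l)$ and $(g_{l+1},q_l)$ are mutually independent. In particular, $(G_{l+1},s_l)$ is independent of $w_l$.

**Step 2: error propagation.** Each entry of $q_l$ is nonzero with probability at most $p$, and each entry of $s_l$ vanishes with probability at most $p$. Hence
$$[w_l-\sigma(v_l)]\le\Lambda\eta\xi\,[h_l],\qquad [z_l-w_l]\le\xi\,[w_l]. \tag{3}$$
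For $l\ge2$, Lemma 4.1 applied conditionally on $w_l$ gives
$$[B_{l+1}^*(y_{l+1}-A_{l+1}^*w_l)]\le\Lambda^2\xi\,[w_l]. \tag{4}$$
For $l=1$ the left side is zero.

Next fix $l<L$, condition on $\mathcal F_l$, and drop the layer indices. The terms of $\sum_jg_js_jw_j$ are independent. Since $\mathbb Eg_j=0$ and $\mathbb E[g_j\mathbf 1\{g_j>\tau\}]=\gamma$,
$$\mathbb E[g_js_jw_j]=\gamma\,\mathbb E[s_j]\Big(\tfrac12\sigma(v_j+\eta h)+\tfrac12\sigma(v_j-\eta h)-\sigma(v_j)\Big).$$
By the assumptions on $\sigma$, the bracket differs from $\eta|h|/2$ by at most $C(1+|v_j|)$. Also $\mathbb Es_j\in\{1,1-p\}$ and
$$\mathbb E(g_js_jw_j)^2\le(\Lambda+|v_j|+\eta|h|)^2 .$$
Combining the resulting bounds on the conditional mean and variance of $h_{l+1}$, we get
$$\big[h_{l+1}-|h_l|\big]\le C\Big(\xi\,[h_l]+\frac{1+[v_l]}{\eta}\Big). \tag{5}$$

We claim that
$$[h_l]\le C,\qquad [v_l-u_l^*]+[w_l-z_l^*]+[z_l-z_l^*]\le C\eta\xi .$$
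Initially $[h_1]\le\Lambda$ and $v_1=u_1^*$. Suppose the bounds on $h_l$ and $v_l$ hold. Since $\eta\xi\le1$, (3) gives the bounds on $w_l$ and $z_l$, and all these vectors have $[\,\cdot\,]\le C$. Then (5) bounds $h_{l+1}$. Finally,
$$v_{l+1}-u_{l+1}^*=\big(F_{l+1}(z)-F_{l+1}(z^*)\big)+B_{l+1}^*(y_{l+1}-A_{l+1}^*w_l)+B_{l+1}^*A_{l+1}^*(w_l-z_l^*),$$
and (4) completes the induction. In particular,
$$[v_{L+1}-f^*]\le C\eta\xi. \tag{6}$$

**Step 3: positivity.** By (5) and $\xi\le1/\eta$, we have $[h_l-|h_1|]\le C/\eta$ for $2\le l\le L$. Given $x$, the variable $h_1$ is centered Gaussian with variance $|x|^2\ge\Lambda^{-2}$. Hence $\mathbb P(|h_1|\le\delta/(4\Lambda))\le\delta/4$.

Let $E$ be the event that $h_2,\dots,h_L>0$. By Markov's inequality,
$$\mathbb P(E^c)\le\frac\delta4+\frac{C}{\eta^2\delta^2}\le\frac\delta2$$
once $C_1$ is large enough.

**Step 4: realization by adapters.** View $y_l$ and $h_l$ as linear functions of $A_lz_{l-1}$. For $M>0$, define $B_l$ by
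$$B_lA_lz_{l-1}=B_l^*y_l+h_l\big(\eta q_l-M(\mathbf 1-s_l)\big),$$
omitting the last term for $l=L+1$. This is a frozen-$A$ adaptation of rank $k+1$. Call its output $f_M$.

On $E$, its activations converge to the idealized ones as $M\to\infty$. Indeed, layer 1 agrees exactly. If the layers before $l$ converge, then the actual value of $h_l$ converges to a positive number. The pre-activations with $s_{l,j}=0$ therefore tend to $-\infty$, and their activations tend to zero. The other coordinates converge by continuity.

So for some finite $M$, we have $\mathbb P(E\cap\{|f_M-v_{L+1}|>\varepsilon_D\})\le\delta/4$. By (6),
$$\mathbb P\big(|v_{L+1}-f^*|>C\eta\xi\delta^{-1/2}\big)\le\delta/4 .$$
Altogether $|f_M-f^*|\le C\delta^{-2}\varepsilon_D$ with probability at least $1-\delta$. By averaging, some fixed outcome of the auxiliary coins achieves this probability. ∎

### A.3 Proof of Corollary 4.3

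For $D<D_0$, take $B_1=B_2=0$ and use Markov's inequality. Otherwise take $p=\varepsilon_D^2$, and build $s$ from $A^*$ and the first $k$ rows $G$ of $A_2$. Set
$$B_1=-M(\mathbf 1-s)(A_1e)^\top,\qquad B_2A_2=\frac{\Lambda}{\gamma D}B^*G .$$

Let $\rho=\langle x,e\rangle/\|x\|\ge1/\Lambda$. Given $x$ and $A_1e$, the variable $\langle A_1e,A_1x\rangle/\|x\|$ is Gaussian, with mean $\rho\|A_1e\|^2$ and variance at most $\|A_1e\|^2$. It is therefore nonpositive with probability at most
$$\mathbb E\,e^{-\rho^2\|A_1e\|^2/2}\le(1+\Lambda^{-2})^{-r/2}.$$

When it is positive, the hidden layer tends to $s\odot w$ as $M\to\infty$, where $w=\sigma(Wx)$. By Lemma 4.1,
$$[(V+B_2A_2)(s\odot w)-(V+B^*A^*)w]\le(\Lambda+\Lambda^2)\,\xi\,[w]\le C\varepsilon_D .$$
Conclude as in Step 4. ∎

## Appendix B: Proof of Theorem 4.4

Constants $c,C$ may depend on $r$. Write $\varepsilon=\varepsilon_D$.

**The instance.** Let $d=m=2D$ and $x=(a,\nu)$, where
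$$a_j=1+2\theta+\zeta_j .$$
Here $\theta$ is uniform on $\{0,1,2\}$, the $\zeta_j$ are uniform on $\{0,1\}$, and $\nu\sim N(0,I_D)$, all independently.

Let $F_1=0$, $F_2=a$ and $F_3=(z_2,0)$. The target has $A_3^*=\mathbf 1^\top/D$ and $B_3^*=(0,\mathbf 1)$. Thus $f^*(x)=(a,\bar a\mathbf 1)$, where $\bar a$ is the mean of the $a_j$. This problem is $5$-regular.

Write $A_1=[A'\ A'']$, with two blocks of $D$ columns. For large $D$, standard Gaussian estimates show that the following hold together with probability at least $1/2$:

- all singular values of $A''/\sqrt D$ and $A_3/\sqrt D$ lie in $[1/2,2]$;
- $\|A'\|_F$, $\|A'\mathbf 1\|$ and $\|A_3\mathbf 1\|$ are at most $10\sqrt{rD}$;
- every column of $A_3$ has norm at most $2\sqrt{r\log D}$.

Fix such matrices, and any $B_1,B_2,B_3$. Put $h=A_1x/\sqrt D$. The first hidden layer is a function of $h$, so $z_2=\sigma(a+\beta(h))$ for some function $\beta$.

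For a fixed vector $\beta\in\mathbb R^D$, let $z=\sigma(a+\beta)$ and
$$\operatorname{err}(a,\beta)=|(z,0)+B_3A_3z-(a,\bar a\mathbf 1)| .$$

**Claim.** *There is $c>0$ such that, for large $D$ and every fixed $\beta$, $\ \mathbb P_a(\operatorname{err}(a,\beta)\ge c\varepsilon)\ge1/32$.*

Let $S=\{j:\beta_j<-3\}$.

*Case 1: $\#S\ge\varepsilon^2D$.* Condition on $\theta=0$ and on the $\zeta_j$ with $j\notin S$. Then $z_j=0$ on $S$, so the output is a fixed vector.

Replacing $\zeta_j$ by $1-\zeta_j$ for all $j\in S$ preserves the conditional law. It moves the target by at least $\sqrt{\#S}$ in Euclidean norm. At least one of each such pair of targets is therefore at distance $\sqrt{\#S}/2$ or more from the output. Hence $\operatorname{err}\ge\varepsilon/3$ with probability at least $1/6$.

*Case 2: $\#S<\varepsilon^2D$.* The mean of the last $D$ output coordinates is $\langle\alpha,z\rangle$, where $\alpha=A_3^\top b$ for a fixed $b\in\mathbb R^r$. Put
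$$e(\theta,\zeta)=\langle\alpha,z\rangle-\bar a,$$
so that $\operatorname{err}\ge|e|/\sqrt2$.

For $\theta\in\{1,2\}$ and $j\notin S$, we have $z_j=a_j+\beta_j$. Passing from $\theta=1$ to $\theta=2$ thus raises $z_j$ by exactly $2$ off $S$, and by an amount in $[0,2]$ on $S$. It raises $\bar a$ by $2$. For every $\zeta$, therefore,
$$|e(2,\zeta)-e(1,\zeta)+2|\le2|\langle\alpha,\mathbf 1\rangle|+2\sum_{j\in S}|\alpha_j|\le C\|b\|\big(\sqrt D+\varepsilon^2D\sqrt{\log D}\big)\le\frac{C_2\|b\|\sqrt D}{\varepsilon}.$$
The last step uses $\sqrt{D\log D}=\varepsilon^{-3}$.

If the right side is at most $1$, then for every $\zeta$ one of $|e(1,\zeta)|,|e(2,\zeta)|$ is at least $1/2$. The claim follows, with probability $1/3$.

Otherwise $\|b\|\sqrt D>\varepsilon/C_2$. Condition on $\theta=1$ and on the $\zeta_j$ with $j\in S$. Then $e$ is a constant plus
$$R=\sum_{j\notin S}(\alpha_j-1/D)(\zeta_j-1/2).$$
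Since $\varepsilon^2\log D\to0$, for large $D$ we have
$$\sum_{j\notin S}\alpha_j^2\ge\|b\|^2\big(D/4-4r\varepsilon^2D\log D\big)\ge\|b\|^2D/9 .$$
The standard deviation of $R$ is therefore at least $\frac12(\|b\|\sqrt D/3-D^{-1/2})\ge c\varepsilon$.

A Rademacher sum satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. By the Paley–Zygmund inequality, $|R|$ is at least half its standard deviation with probability at least $3/16$. By the symmetry of $R$, the same lower bound holds for $|e|$ with conditional probability at least $3/32$. Since $\mathbb P(\theta=1)=1/3$, the claim is proved.

**Input-dependent shifts.** Given $a$, the vector $h$ is Gaussian with mean $h_0=A'a/\sqrt D$ and covariance between $I/4$ and $4I$. The bounds on $A'$ give $\mathbb E\|h_0\|^2\le C$. Choose $R_0=R_0(r)$ with $\mathbb P(\|h_0\|>R_0)\le1/64$.

When $\|h_0\|\le R_0$, the conditional density of $h$ is at least some $c_1(r)>0$ on the unit ball. Hence
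$$\mathbb P_x(|f-f^*|\ge c\varepsilon)\ge c_1\int_{\|h\|\le1}\mathbb P_a\big(\operatorname{err}(a,\beta(h))\ge c\varepsilon,\ \|h_0\|\le R_0\big)\,dh\ge\frac{c_1}{64}\operatorname{vol}\{\|h\|\le1\}.$$
Averaging over the frozen matrices loses at most a factor of two. ∎

## Appendix C: Asymmetry Proofs

### C.1 Proof of Theorem 4.5

Fix $x$. Replace each $A_lz_{l-1}$ by a free vector $\zeta_l\in\mathbb R^r$, which can only enlarge the set of outputs. Let $\zeta\in\mathbb R^q$ collect these vectors, with $q=r(L+1)$.

We count activation patterns layer by layer, as in Bartlett et al. (1998). Any $D$ affine functions $\phi_j$ on $\mathbb R^q$ produce at most $\sum_{i\le q}\binom Di\le(D+1)^q$ patterns $(\mathbf 1\{\phi_j>0\})_j$. This is Sauer's lemma combined with the fact that such a class has VC dimension at most $q$ (Wenocur and Dudley, 1981).

Once the patterns of the earlier layers are fixed, $u_l$ is affine in $\zeta$. So there are $N\le(D+1)^{qL}$ patterns in total, and the output is affine on each. Consequently $f(x)-f_0(x)$ lies in a union of $N$ linear subspaces of dimension at most $q+1$. These subspaces do not depend on $b$.

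Let $\Pi_1,\dots,\Pi_N$ be the orthogonal projections onto them. Then
$$|f(x)-f_b^*(x)|^2\ge\mu(x)^2\Big(1-\frac1m\max_i\|\Pi_ib\|^2\Big).$$
With $g$ standard Gaussian,
$$\mathbb E_be^{\|\Pi_ib\|^2/4}=\mathbb E_g\mathbb E_be^{\langle\Pi_ig,b\rangle/\sqrt2}\le\mathbb E_ge^{\|\Pi_ig\|^2/4}\le2^{(q+1)/2}.$$
Jensen's inequality now gives
$$\mathbb E_b\max_i\|\Pi_ib\|^2\le4\log N+2(q+1)\log2\le14\,rL^2\log(D+1).\qquad∎$$

### C.2 Proof of Proposition 4.6

Take $d=m=D$ and $F_l=z_{l-1}$. Split the coordinates into $n$ equal blocks $I_1,\dots,I_n$, and let $x$ be uniform on the vectors $x_i=\sqrt n\,\mathbf 1_{I_i}$.

For independent uniform $b\in\{\pm1\}^D$ and $v\in\{\pm1\}^n$, let
$$B_{L+1}^*=b,\qquad A_{L+1}^*=\frac1D\sum_iv_i\mathbf 1_{I_i}^\top .$$
For both activations, $f^*(x_i)-f_0(x_i)=v_ib/\sqrt n$.

The linearized model has $r(L+1)D$ parameters, whatever value is assigned to $\sigma'(0)$. For the identity activation, telescoping the product of the layers shows that $f(x)-f_0(x)$ is a linear function of the $r(L+1)$ numbers in $A_1x,\dots,A_{L+1}x$.

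In either case, $(f(x_i)-f_0(x_i))_{i\le n}$ lies in a fixed subspace of $\mathbb R^{nD}$ of dimension at most $nD/2$. The vector $(v_ib)_{i\le n}$ has identity second-moment matrix, so its expected squared distance to that subspace is at least $nD/2$. Dividing by $n^2D$ gives the result. ∎

## Appendix D: Gradient Flow Proofs

### D.1 Proof of Theorem 4.8

Constants depend on $\Lambda,n,r,T,\delta$. Let $J_i=\operatorname{diag}\sigma'(u_i+Ph_i)$ and $\kappa_{ii'}=\langle\sigma'(u_i),\sigma'(u_{i'})\rangle/D$.

By the inequalities of Markov and Chebyshev, with probability at least $1-\delta$ we have, for all indices,
$$\|G\|_F^2\le CD,\qquad \sum_jG_{aj}^2G_{bj}^2\le CD,\qquad \|g_i(0)\|\le C,$$
$$\Big\|\frac1DGJ_i(0)J_{i'}(0)G^\top-\kappa_{ii'}I_r\Big\|\le\frac C{\sqrt D}.$$
We work on this event.

**A priori bounds.** Along (2),
$$\dot{\mathcal L}=-\|\dot P\|_F^2-\|\dot B\|_F^2/m .$$
Since $\mathcal L\ge0$, Cauchy–Schwarz gives $\|P\|_F^2+\|B\|_F^2/m\le Tn\Lambda$ on $[0,T]$.

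It follows that $\|z_i-z_i^0\|\le C$, that is, $|z_i-z_i^0|\le C/\sqrt D$. In turn, $\|g_i\|$, $|y_i-y_i^0|$ and $|\partial_i(y_i)|$ are bounded by $C$. So is the norm of
$$\rho_i=B^\top\partial_i(y_i)/m .$$

The limiting flow obeys the same bounds. Indeed, $K\succeq0$ gives $\dot{\mathcal L}\le-\|\dot{\bar B}\|_F^2/m$, which bounds $\bar B$. Then $\|\dot{\bar g}\|\le C(1+\|\bar g\|)$ bounds $\bar g$.

**The features.** By the chain rule,
$$\dot P=-\sum_iJ_i\Big(\frac{G^\top\rho_i}{\sqrt D}+\frac{V^\top\partial_i(y_i)}m\Big)h_i^\top .$$
Since $\|V\|_{\rm op}\le\Lambda\sqrt{m/D}$, the second vector in the bracket has norm at most $C/\sqrt D$. Therefore
$$\dot g_i=\frac{GJ_i\dot Ph_i}{\sqrt D}=-\sum_{i'}\langle h_i,h_{i'}\rangle\,\frac{GJ_iJ_{i'}G^\top}{D}\,\rho_{i'}+O(D^{-1/2}).$$

The diagonal of $J_iJ_{i'}$ moves by at most $C\|P\|_F\le C$ in Euclidean norm. By Cauchy–Schwarz, the $(a,b)$ entry of $GJ_iJ_{i'}G^\top/D$ moves by at most
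$$\frac CD\Big(\sum_jG_{aj}^2G_{bj}^2\Big)^{1/2}\le \frac C{\sqrt D}.$$
Thus
$$\dot g_i=-\sum_{i'}K_{ii'}\rho_{i'}+O(D^{-1/2}),\qquad \dot B=-\sum_i\partial_i(y_i)g_i^\top,\qquad |y_i-y_i^0-Bg_i|\le C/\sqrt D .$$

These are the equations of Definition 4.7, with the same initial condition, up to errors $O(D^{-1/2})$. In the norm $\|B\|_F/\sqrt m+\sum_i\|g_i\|$, their vector field is Lipschitz on bounded sets, with a constant independent of $D$ and $m$. Grönwall's inequality completes the proof. ∎

### D.2 Proof of Corollary 4.9

In the limiting flow, $\bar B=b\beta^\top$ for some $\beta(t)\in\mathbb R^r$. Let $\Gamma=[\bar g_1,\dots,\bar g_n]$ and $e=\Gamma^\top\beta-v$. Then
$$\dot\beta=-\Gamma e,\qquad \dot\Gamma=-\beta e^\top K,\qquad \frac d{dt}\frac{\|e\|^2}2=-\|\Gamma e\|^2-\|\beta\|^2\,e^\top Ke .$$
Below, constants depend only on $\Lambda,n,r,\delta$.

The entries of $\Gamma(0)v$ are centered Gaussians with variance at least $\Lambda^{-2}$. So with probability at least $1-\delta/2$, we have $\|\Gamma(0)v\|\ge c$ and $\|\Gamma(0)\|_F\le C$.

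All derivatives are bounded on $[0,1]$ and $e(0)=-v$. Hence $\|\Gamma e\|\ge c/2$ on an initial interval of constant length. For $t\ge1$ this gives $\|e\|\le\|v\|-c'$, and therefore $\|\Gamma^\top\beta\|\ge c'$.

Differentiation shows that $\operatorname{Tr}(\Gamma K^{-1}\Gamma^\top)-\|\beta\|^2$ is constant in time. This is the balancing law of Du et al. (2018). It implies $\|\Gamma\|_F^2\le C(1+\|\beta\|^2)$. Together with $\|\Gamma^\top\beta\|\ge c'$, this forces $\|\beta\|\ge c''$ for all $t\ge1$.

Since $K\succeq I/\Lambda$, the residual $\|e\|$ decays exponentially, at a rate independent of $D$. Choose $T$ so that the limiting loss is at most $\epsilon/2$. Then apply Theorem 4.8 with failure probability $\delta/2$, and take $D$ large. ∎
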